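# A Perturbation Method for Mixed-Integer Saddle Point Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider zero-sum games with a continuous convex-concave payoff on rational polytopes, in which some variables of both players must be integer. We assume that a feasible point for each player and a bound on the payoff are given, and that the payoff can be evaluated at fractional as well as integer points. We prove that an $\varepsilon$-saddle point in mixed strategies can be computed in time polynomial in the length of the data and in $\log(1/\varepsilon)$, times a factor depending only on the number of integer variables. If all variables are integer and the payoffs are rationals of polynomial length, an exact saddle point is obtained. The branching directions are derived from perturbed solutions of relaxed problems.

**Key words:** Saddle point, mixed strategy, integer programming, fixed-parameter tractability.

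## 1. Introduction

Let $X\subset R^n$ and $Y\subset R^m$ be rational polytopes, and let $L:X\times Y\to[-V,V]$ be continuous, convex in $x$ and concave in $y$. Suppose that the first $d$ coordinates of $x$ and the first $d'$ coordinates of $y$ must be integer, and denote the resulting sets by $X_I$ and $Y_I$. As a rule $L$ has no saddle point on $X_I\times Y_I$, so the players have to randomize. A *lottery* is a probability measure with finite support, and $L$ is extended to lotteries by expectation. We look for lotteries $\mu$ on $X_I$ and $\nu$ on $Y_I$ such that

$$\max_{y\in Y_I}L(\mu,y)-\min_{x\in X_I}L(x,\nu)\le\varepsilon. \tag{1.1}$$

For $d=d'=0$, Kallio and Ruszczyński [10] find a saddle point by steps whose directions come from perturbed points. One of their variants minimizes exactly this gap. Their argument needs convex feasible sets. Lotteries restore convexity, but in a space whose dimension is at least exponential in the length of the data, even for $d=d'=2$.

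For a single decision maker, a fixed number of integer variables is no obstacle. This is the theorem of Lenstra [14] and its convex extensions [3, 8]. If only one player has integer variables, the other need not randomize, and the ellipsoid method can be run in that player's variables. Bilinear payoffs can also be treated in the original space [8]. For recent work with one discrete player see Farzin et al. [6].

Less is known when both players have integer variables and the coupling is nonlinear. Köppe, Ryan and Queyranne [11] find pure equilibria, when they exist, for piecewise linear payoffs in fixed dimension. Carvalho, Lodi and Pedroso [2] compute mixed equilibria by strategy generation, without a polynomial bound. Online learning [15] gives bounds polynomial in $1/\varepsilon$ and in the diameters, rather than in their logarithms. Best responses alone do not suffice: with $M$ pure strategies, about $\sqrt M$ steps may be needed (Hazan and Koren [9]). We know of no earlier polynomial bound for (1.1) with general $L$, even for $d=d'=2$.

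We prove that (1.1) can be solved in time

$$f(d,d')\,\sigma^{O(1)}.$$

Here $\sigma$ is the binary length of $X$, $Y$, $V$, $\varepsilon$ and of one given point in each of $X_I$ and $Y_I$. The exponent is an absolute constant, and the number of continuous variables is unrestricted. The payoff is accessed only through approximate values on $X\times Y$. The factor $f$ must be at least exponential. Ours is far larger, so the result is of theoretical interest.

Lenstra's branching does not apply directly. A lottery may use several branches at once, and an atom of small probability may lie far from the mean. We therefore keep all branches in one problem and relax integrality for the mass that they do not yet cover. A few linear perturbations reveal the possible shapes of this mass. Either it can be rounded without loss, or it is concentrated near a lattice hyperplane. If its amount and the objective level are chosen at the boundary between these two cases, a new atom of a fixed near-optimal lottery is captured, however small its probability.

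Several ingredients are borrowed. The lattice alternative is Lenstra's [14], and the parity argument goes back to Doignon [4]. Approximating a convex set by successive linear optimizations appears in [14] and [1]. The moment sets that we approximate are unions of lift zonoids [12]. Eisenbrand [5] searches for the objective level at which a polytope becomes flat.

Section 2 describes the method and Section 3 contains its analysis. Saddle points are treated in Section 4, and games defined by linear programs in Section 5.

We write $\langle\cdot,\cdot\rangle$ for the scalar product and $t_+=\max\{t,0\}$. All measures have finite support, and the norm of a signed measure is the sum of its absolute masses. To *merge* a part $\rho\le\mu$ of a measure $\mu$ means to replace $\rho$ by one atom of the same mass at the barycenter of $\rho$.

## 2. The method

We solve a more general problem: to minimize a functional $\Phi$ over the lotteries on $X_I$. A rational point $x^0\in X_I$ is given. The functional is defined for all lotteries on $X$ and satisfies the following conditions.

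**(A1)** $\Phi$ is convex with respect to mixing of lotteries.

**(A2)** Merging does not increase $\Phi$.

**(A3)** $|\Phi(\mu)|\le V$ and $|\Phi(\mu)-\Phi(\mu')|\le V\|\mu-\mu'\|$.

**(A4)** An oracle evaluates $\Phi$ at any rational lottery with any prescribed accuracy.

Two known polynomial algorithms are used.

**(F1)** A bounded convex function on a rational polytope, given by an evaluation oracle and a bound, can be minimized with any prescribed accuracy. This is weak optimization from weak membership [8, Section 4.3], applied to the truncated epigraph over the affine hull of the polytope. A small contraction towards an interior point makes the answer feasible.

**(F2)** For a rational positive definite quadratic form $Q$ on $R^r$, one can find a basis $a_1,\dots,a_r$ of $Z^r$ with $\prod_iQ(a_i)\le2^{r(r-1)/2}\det Q$ [13].

The method is recursive, and its subproblems have the following form. A *cell* of rank $r$ is a pair $C=(K,\pi)$, where $K\subset X$ is a nonempty rational polytope and $\pi:R^n\to R^r$ is an integer linear map. A point $x\in K$ is *admissible* if $\pi x\in Z^r$. In a cell of rank zero all points are admissible.

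A *problem* $\mathcal P$ consists of a list of cells and an objective. The list always contains the cell $\{x^0\}$ of rank zero. A *state* assigns to every cell a nonnegative measure on its polytope, with total mass one. It is admissible if all its atoms are. The objective, again denoted $\Phi$, is defined on all states and satisfies (A1)-(A4), where merging takes place within one cell and norms are summed over cells. Its infimum over admissible states is $\operatorname{opt}\mathcal P$. To *solve $\mathcal P$ with accuracy $\varepsilon$* is to find an admissible state of value at most $\operatorname{opt}\mathcal P+\varepsilon$.

The original problem has two cells: $\{x^0\}$, and $X$ with the projection on the first $d$ coordinates. Its objective is evaluated at the sum of the two measures.

Let $C=(K,\pi)$ be a cell of rank $r\ge1$. For a primitive vector $a\in Z^r$ and an integer $b$, choose a unimodular matrix $U$ with last row $a$. The polytope $K\cap\{\langle a,\pi x\rangle=b\}$, with the first $r-1$ rows of $U\pi$, is a cell of rank $r-1$, called a *slice*. Its admissible points are the admissible points of $C$ that lie in it. Slices with empty polytopes are discarded.

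For a list $H$ of slices, let $\mathcal P[H]$ be the problem with $C$ replaced by the members of $H$. We also use a relaxation, which has in addition two *free* cells: copies of $K$ of rank zero, one of them *marked*. In both cases $\Phi$ is evaluated by adding the measures of the new cells and assigning the sum to $C$. Thus $\operatorname{opt}\mathcal P[H]\ge\operatorname{opt}\mathcal P$, and enlarging $H$ cannot increase $\operatorname{opt}\mathcal P[H]$.

Let $S$ be the convex set of admissible states of the relaxation. For $s\in S$, let $p(s)$ be the total mass in the two free cells. If $\rho$ is the measure in the marked cell, put

$$v(s)=\int(1,\pi x)\,d\rho(x)\in R^{1+r}.$$

Dividing $\Phi$ and $\varepsilon$ by $V$, we assume $V=1$ and $\varepsilon\le1$. Let $\delta$ be the largest power of $1/2$ not exceeding $\varepsilon/6$, and let $\Gamma=\{\delta,2\delta,4\delta,\dots,1\}$. Let $N$ be the least positive integer bounding $\|\pi x\|_\infty$ on $K$. Define

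$$\kappa=2r^22^{r^2},\qquad c_0=4^{r+1}\bigl(4(r+1)\kappa+1\bigr),\qquad W=10\cdot2^rc_0,$$

$$\Lambda=9r^2N^2,\qquad\theta=\frac{\delta}{2N\kappa\Lambda^r}.$$

For a fixed list $H$ and $\tau,\Delta\in\Gamma$, the procedure $\mathrm{Test}(\tau,\Delta)$ has three steps. Every minimization over $S$ in it is a recursive call.

**Anchoring.** Minimize $\Phi+(3/\tau)(p-\tau)_+$ over $S$ with accuracy $\delta$, obtaining $s_\tau$. Compute a multiple $t_\tau$ of $\delta/4$ with $\Phi(s_\tau)\le t_\tau\le\Phi(s_\tau)+\delta$. These are computed only once for each $H$ and $\tau$. Put

$$G(s)=\max\left\{0,\ \frac{\Phi(s)-t_\tau}{\Delta},\ \frac{p(s)}\tau-2\right\}.$$

**Perturbation.** For $i=0,\dots,r$ do the following. By Gaussian elimination find $g_i\in R^{1+r}$ with $\|g_i\|_1=1$, orthogonal to $v'_0,\dots,v'_{i-1}$. Minimize each of the two functionals

$$\pm\langle g_i,v(s)\rangle+3N\,(G(s)-1)_+ \tag{2.1}$$

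over $S$ with accuracy $\theta$. Let $s^i$ be the answer with the larger $|\langle g_i,v(s)\rangle|$, and write $v_i=v(s^i)=(q_i,w_i)$. Shift each coordinate of $v_i$ by an amount between $2\theta$ and $3\theta$, in the appropriate direction, to obtain

$$v'_i\in\theta Z^{1+r},\qquad\|v'_i-v_i\|_\infty\le3\theta,\qquad|\langle g_i,v'_i\rangle|\ge|\langle g_i,v_i\rangle|+2\theta. \tag{2.2}$$

**Direction finding.** Let $\bar s$ be the average of $s^0,\dots,s^r$, and let $\bar\rho$ be the sum of its two free measures. Let $\bar p$ be the mass of $\bar\rho$, and $\bar u$ the image of its barycenter under $\pi$. Put

$$e_j=\frac{w_j-q_j\bar u}{(r+1)\bar p},\qquad Q(a)=\sum_{j=0}^r\langle a,e_j\rangle^2+\Lambda^{-r}\|a\|_2^2.$$

If $\bar p=0$, take $\bar u=0$ and $e_j=0$. Apply (F2) to $Q$. If $Q(a_i)\le\kappa^2$ for some $i$, call the test *narrow* and set $a=a_i$. Otherwise call it *wide* and set $a=a_1$. The *slices of the test* are those given by $a$ and the integers $b$ with $|b-\langle a,\bar u\rangle|\le W$.

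All the objectives used here satisfy (A1)-(A4), with $V=O(N/\delta)$. Indeed, they are convex functions of $(\Phi,p,v)$, nondecreasing in $\Phi$, while $p$ and $v$ are linear and unchanged by merging.

The method for solving $\mathcal P$ is as follows.

**Stopping test.** If all cells have rank zero, then by (A2) one atom in each cell suffices. Describe the atom in cell $j$ by its mass $p_j$ and by $z_j=p_jx_j\in p_jK_j$. These variables range over a rational polytope, on which the objective is convex by (A1) and (A2). Apply (F1) and stop.

**Initialization.** Choose a cell $C$ of rank $r\ge1$. Set $H=\emptyset$ and $k=0$.

**Search.** If $\mathrm{Test}(1,\delta)$ is wide, retain it and go to Update. Otherwise carry out two searches.

1. Find $\tau\in\Gamma$ such that $\mathrm{Test}(\tau,\delta)$ is narrow, and either $\tau=\delta$ or $\mathrm{Test}(\tau/2,\delta)$ is wide. In the latter case retain this wide test.
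2. For this $\tau$, find $\Delta\in\Gamma$ such that $\mathrm{Test}(\tau,\Delta)$ is narrow, and either $\Delta=1$ or $\mathrm{Test}(\tau,2\Delta)$ is wide. Retain this narrow test.

**Update.** Add to $H$ the slices of the retained tests, and increase $k$ by one. If $k<2^r$, go to Search. Otherwise solve $\mathcal P[H]$ with accuracy $\delta$ and return the corresponding state of $\mathcal P$.

Each search starts with a narrow test at one end of $\Gamma$ and examines the other end. If that one is wide, bisection of the list $\Gamma$ gives the required adjacent pair. No monotonicity of the outcomes is needed, and $O(\log\log(1/\delta))$ tests suffice.

## 3. Convergence and complexity

**Theorem 1.** *Assume (A1)-(A4). Let $0<\varepsilon\le V$, and let $\sigma$ be the binary length of $X$, $x^0$, $V$ and $\varepsilon$. The method returns a rational lottery on $X_I$ that minimizes $\Phi$ with accuracy $\varepsilon$. The lottery has at most $f(d)$ atoms, and the number of bit operations and oracle calls is at most $f(d)\sigma^{O(1)}$. Here $f$ depends only on $d$ and the exponent is an absolute constant.*

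We need four lemmas. In the last three, the recursive calls are assumed to be answered correctly.

**Lemma 1.** *An admissible measure $\mu$ in a cell of rank $r$ can be transformed by merging into an admissible measure with at most $2^r$ atoms.*

**Proof.** Consider the decompositions $\mu=\sum_z\mu_z$, indexed by $z\in Z^r\cap\pi K$, with $\mu_z\ge0$ and $\int(\pi x-z)\,d\mu_z=0$. They form a nonempty polytope. Choose one that minimizes $\sum_z\|z\|_2^2\,\|\mu_z\|$.

Suppose that $\mu_z$ and $\mu_{z'}$ are nonzero for distinct $z,z'$ congruent modulo 2. Transfer small multiples of them, of equal mass, to the index $(z+z')/2$. This gives a feasible decomposition with a smaller sum, a contradiction. Hence at most $2^r$ parts are nonzero, and we merge each of them. □

Next we record some properties of a test. Let

$$\omega(\tau)=\inf\{\Phi(s):s\in S,\ p(s)\le\tau\}.$$

The state concentrated in the cell $\{x^0\}$ has $p=0$. Comparison with it gives $(3/\tau)(p(s_\tau)-\tau)_+\le2+\delta$, so $p(s_\tau)\le2\tau$. Comparison with all states having $p\le\tau$ gives $\Phi(s_\tau)\le\omega(\tau)+\delta$. Therefore

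$$G(s_\tau)=0,\qquad t_\tau\le\omega(\tau)+2\delta. \tag{3.1}$$

Define $B=\{v(s):s\in S,\ G(s)\le1\}$ and $h(g)=\sup_{v\in B}|\langle g,v\rangle|$. Moving the marked measure of $s_\tau$ to the other free cell gives a state with $G=0$ and $v=0$. Mixing any $s\in S$ with this state and using the convexity of $G$, we get

$$v(s)\in\max\{1,G(s)\}\,B. \tag{3.2}$$

Finally, compare the answers for (2.1) with the states having $G\le1$. Since $|\langle g_i,v(s)\rangle|\le N$ on $S$, we have $3N(G(s^i)-1)_+\le2N+\theta$. Thus

$$G(s^i)\le2,\qquad|\langle g_i,v_i\rangle|\ge h(g_i)-\theta. \tag{3.3}$$

In particular $G(\bar s)\le2$, that is,

$$\Phi(\bar s)\le t_\tau+2\Delta,\qquad\bar p\le4\tau. \tag{3.4}$$

**Lemma 2.** *If $\mathrm{Test}(\tau,\Delta)$ is narrow, then $\|a\|_1\le\kappa\Lambda^r$, and every $s\in S$ with $v(s)=(q,w)$ satisfies*

$$|\langle a,w-q\bar u\rangle|\le c_0\,\tau\max\{1,G(s)\}.$$

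**Proof.** From $Q(a)\le\kappa^2$ we get $|\langle a,e_j\rangle|\le\kappa$ and $\|a\|_1\le\sqrt r\,\kappa\Lambda^{r/2}\le\kappa\Lambda^r$. By (3.2) it suffices to consider $v=(q,w)\in B$.

Put $\gamma_i=|\langle g_i,v'_i\rangle|$. By (2.2) and (3.3), $\gamma_i\ge h(g_i)+\theta>0$. The matrix $(\langle g_i,v'_j\rangle)$ is triangular, so the $v'_j$ form a basis. Moreover $v_j\in2B$ by (3.2) and (3.3), whence

$$|\langle g_i,v'_j\rangle|\le2h(g_i)+3\theta\le3\gamma_i.$$

Write $v=\sum_j\xi_jv'_j$ and multiply by $g_i$. This yields $|\xi_i|\le1+3\sum_{j>i}|\xi_j|$, and by induction $\sum_j|\xi_j|\le4^{r+1}/3$. Hence $v$ differs from $\sum_j\xi_jv_j$ by at most $4^{r+1}\theta$ in each coordinate.

We have $w_j-q_j\bar u=(r+1)\bar p\,e_j$ and $\|\bar u\|_\infty\le N$. Consequently

$$|\langle a,w-q\bar u\rangle|\le4^{r+1}\bigl((r+1)\bar p\,\kappa+2N\|a\|_1\theta\bigr).$$

Since $\bar p\le4\tau$ and $2N\|a\|_1\theta\le\delta\le\tau$, the right side is at most $c_0\tau$. □

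**Lemma 3.** *If $\mathrm{Test}(\tau,\Delta)$ is wide and $H'$ is its list of slices, then $\|a\|_1\le\kappa\Lambda^r$ and*

$$\operatorname{opt}\mathcal P[H\cup H']\le t_\tau+2\Delta.$$

**Proof.** Let $z_1,\dots,z_r$ be the basis of $Z^r$ dual to $a_1,\dots,a_r$. We first show that

$$z_i=\sum_{j=0}^r\zeta_{ij}e_j\quad\text{with}\quad\sum_j|\zeta_{ij}|\le1/r. \tag{3.5}$$

Since $q_j\le(r+1)\bar p$, we have $\|e_j\|_\infty\le2N$. So the eigenvalues of $Q$ are at most $4r(r+1)N^2+1\le\Lambda$. By (F2) and wideness, $\det Q\ge1$, so they are at least $\Lambda^{1-r}\ge2\Lambda^{-r}$. The last term of $Q$ is therefore at most $Q/2$, and

$$Q(b)\le2(r+1)\max_j\langle b,e_j\rangle^2\quad\text{for all }b\in R^r.$$

In the norm $Q^{1/2}$, the squared distance from $a_i$ to the span of the other basis vectors is at least

$$\frac{\det Q}{\prod_{l\ne i}Q(a_l)}\ge2^{-r(r-1)/2}Q(a_i)\ge4r^4.$$

As $\langle b,z_i\rangle$ is the $i$th coordinate of $b$ in this basis,

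$$|\langle b,z_i\rangle|\le\frac{Q(b)^{1/2}}{2r^2}\le\frac1r\max_j|\langle b,e_j\rangle|.$$

By separation, $rz_i\in\operatorname{conv}\{\pm e_j\}$, which is (3.5). In particular $\bar p>0$ and $\|z_i\|_\infty\le2N/r$. Up to sign, the entries of $a=a_1$ are cofactors of the matrix $(z_i)$, so $\|a\|_1\le r(2N)^{r-1}\le\kappa\Lambda^r$.

We now round the free measure $\bar\rho$. Let $\rho_j$ be the marked measure of $s^j$, and put

$$\chi_j=\frac1{r+1}\Bigl(\rho_j-\frac{q_j}{\bar p}\,\bar\rho\Bigr).$$

This is a difference of two measures lying between $0$ and $\bar\rho$, so $|\chi_j|\le\bar\rho$. It has total mass zero, and $\int\pi x\,d\chi_j=\bar p\,e_j$.

Round each coordinate of $\bar u$ in the basis $(z_i)$ up or down at random, preserving its mean. This gives a random integer vector $u=\bar u+\sum_i\alpha_iz_i$ with $|\alpha_i|\le1$ and $E\alpha_i=0$. Define

$$\rho^u=\bar\rho+\sum_{i,j}\alpha_i\zeta_{ij}\chi_j.$$

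By (3.5), $\rho^u$ is nonnegative, has mass $\bar p$, and its barycenter is mapped by $\pi$ to $u$. Also $\sum_u\Pr(u)\rho^u=\bar\rho$.

Regard $\bar s$ as a state of $\mathcal P$, and merge each part $\Pr(u)\rho^u$. The new atoms are admissible in $C$. They lie in slices from $H'$, because $|\langle a,u-\bar u\rangle|=|\alpha_1|\le1$. We obtain an admissible state of $\mathcal P[H\cup H']$, whose value is at most $t_\tau+2\Delta$ by (A2) and (3.4). □

**Lemma 4.** *The final list $H$ satisfies*

$$\operatorname{opt}\mathcal P[H]\le\operatorname{opt}\mathcal P+5\delta. \tag{3.6}$$

**Proof.** By Lemma 1 there is an admissible state $s^*$ of $\mathcal P$ with $\Phi(s^*)\le\operatorname{opt}\mathcal P+\delta$ and with at most $2^r$ atoms in $C$. Call such an atom *covered* if it lies in a slice from $H$. If all of them are covered, (3.6) holds. Once true, (3.6) remains true. It is thus enough to show that every round either establishes (3.6) or covers a new atom.

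Suppose that some atoms are uncovered at the beginning of a round. Let $p^*$ be their total mass, and let $x^*$ be the heaviest of them, of mass $q\ge2^{-r}p^*$. Put the covered atoms in their slices, $x^*$ in the marked cell, and the remaining atoms of $C$ in the other free cell. Then $s^*$ becomes an element of $S$, with

$$p(s^*)=p^*,\qquad v(s^*)=q\,(1,\pi x^*).$$

If $\mathrm{Test}(1,\delta)$ is wide, Lemma 3 and (3.1) bound the new optimum by $\omega(1)+4\delta\le\Phi(s^*)+4\delta$, and (3.6) follows.

Otherwise let $\tau$ and $\Delta$ be the results of the two searches, and let $H^+$ be the updated list. Then

$$\operatorname{opt}\mathcal P[H^+]\le\omega(\tau/2)+4\delta. \tag{3.7}$$

For $\tau>\delta$ this follows from Lemma 3 and (3.1), applied to the retained wide test. For $\tau=\delta$ it follows from (A3): moving a free mass of at most $\delta/2$ to the cell $\{x^0\}$ changes $\Phi$ by at most $\delta$. If $p^*\le\tau/2$, then $\omega(\tau/2)\le\Phi(s^*)$, and (3.7) gives (3.6).

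It remains to consider $p^*>\tau/2$. We have $\operatorname{opt}\mathcal P\le t_\tau+4\Delta$. This is clear for $\Delta=1$, and otherwise follows from Lemma 3 for $\mathrm{Test}(\tau,2\Delta)$. Hence $\Phi(s^*)\le t_\tau+5\Delta$, and in the retained narrow test

$$\max\{1,G(s^*)\}\le\max\{5,p^*/\tau\}\le10p^*/\tau.$$

Lemma 2 now gives

$$q\,|\langle a,\pi x^*-\bar u\rangle|\le10c_0p^*\le Wq.$$

Since $\langle a,\pi x^*\rangle$ is an integer, $x^*$ lies in a slice of this test. □

**Proof of Theorem 1.** A round retains at most two tests, so $H$ never has more than $M_r=2^{r+1}(2W+1)$ members. This number depends only on $r$. Give a cell of rank $r$ the weight $D_r$, where

$$D_0=0,\qquad D_r=1+M_rD_{r-1}.$$

Every recursive call reduces the total weight of the cells by at least one. Hence the depth of the recursion is at most $D=D_d$. Correctness follows by induction on the total weight, from Lemma 4 and $6\delta\le\varepsilon$.

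The number of cells in any subproblem is bounded in terms of $d$. Every returned state comes from a Stopping test and is afterwards only regrouped. This bounds the number of atoms.

To estimate the work, let $c$ denote constants depending only on $d$. The objective of a subproblem is a formula built from the original $\Phi$, masses and first moments of cells, rational constants, sums and maxima. The original $\Phi$ occurs in it once. Let $\beta\ge3$ bound the binary length of this formula, of the cells, and of the bound and accuracy of the subproblem.

We claim that its recursive calls have length at most $c\beta$.

- The numbers $N$, $\delta$, $\theta$ and $t_\tau$ have length at most $c\beta$.
- So do the vectors $v'_i$, by (2.2), and therefore the vectors $g_i$.
- So do $a$ and the offsets $b$, by Lemmas 2 and 3.
- So does $U$, which is obtained from $a$ by at most $r-1$ applications of the extended Euclidean algorithm.

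No other data are passed down, which proves the claim. Thus all subproblems have length at most $\beta^*=c\sigma$.

Each subproblem makes at most $c\ln\beta^*$ calls, because the searches are bisections of a list of length $O(\beta^*)$. Since $(\ln\beta^*)^D\le D!\,\beta^*$, the total number of subproblems is at most

$$(D+1)(c\ln\beta^*)^D\le(D+1)\,c^DD!\,\beta^*.$$

For fixed $d$ this is linear in $\sigma$.

Evaluating an objective takes one call to the original oracle, with $O(\beta^*)$ additional bits of accuracy. By (F1), the cost of a Stopping test and the length of its answer are polynomial in $\beta^*$. The remaining work consists of linear algebra, linear programming and (F2), applied to data of that length. All these polynomials have absolute degree. □

## 4. Examples of functionals

**Example 1:** *An arbitrary opponent*

Let $\mathcal Y$ be any nonempty set, and let $L:X\times\mathcal Y\to[-V,V]$ be convex in $x$. The functional

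$$\Phi(\mu)=\sup_{y\in\mathcal Y}L(\mu,y) \tag{4.1}$$

satisfies (A1) and (A3), and (A2) is Jensen's inequality. So Theorem 1 finds a near-optimal mixed strategy whenever the value of a best response to a lottery on $X$ can be approximated. If $\mathcal Y$ is a single point, the best atom of the answer solves a convex mixed-integer program with accuracy $\varepsilon$.

**Example 2:** *Mixed-integer saddle points*

**Theorem 2.** *Let $L:X\times Y\to[-V,V]$ be continuous and convex-concave, and let an oracle evaluate it at rational points of $X\times Y$ with any prescribed accuracy. Let rational points $x^0\in X_I$ and $y^0\in Y_I$ be given. Then lotteries satisfying (1.1) can be found with $f(d,d')\sigma^{O(1)}$ bit operations and oracle calls, where $\sigma$ is the binary length of $X,Y,x^0,y^0,V,\varepsilon$.*

**Proof.** Take $\mathcal Y=Y_I$ in (4.1). To evaluate $\Phi(\mu)$, apply Theorem 1 on $Y$ to the functional $\nu\mapsto-L(\mu,\nu)$. This supplies (A4). Theorem 1 then gives a lottery $\mu$ that minimizes $\Phi$ with accuracy $\varepsilon/2$. Exchanging the players, we find $\nu$ that maximizes $\min_{x\in X_I}L(x,\nu)$ with accuracy $\varepsilon/2$.

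A continuous zero-sum game on compact sets has a value in mixed strategies [7]. By uniform continuity, restriction to finite supports changes neither the infimum nor the supremum. The two optimal values therefore coincide, and (1.1) follows. □

**Example 3:** *Exact solution of integer games*

**Theorem 3.** *In Theorem 2, let all variables be integer. Suppose that the values of $L$ on $X_I\times Y_I$ are rationals of length at most a given $\varphi$, and that the oracle returns them exactly. Then an exact saddle point in mixed strategies can be found with $f(d,d')(\sigma+\varphi)^{O(1)}$ bit operations and oracle calls, where $\sigma$ is the binary length of $X,Y,x^0,y^0,V$.*

**Proof.** For nonempty $T\subset X_I$, let $v_T$ be the optimal value of

$$\min\Bigl\{t:\ \sum_{x\in T}q_xL(x,y)\le t\ \ (y\in Y_I),\quad\sum_{x\in T}q_x=1,\quad q\ge0\Bigr\}. \tag{4.2}$$

By Lemma 1, the value $v$ of the game equals $v_T$ for some $T$ with at most $2^d$ points. By Cramer's rule, the denominator of $v_T$ is at most $2^{c\varphi}$ whenever $|T|\le\max\{2^d,f(d)\}$, where $c$ depends only on $d$.

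Apply Theorem 2 with $\varepsilon=2^{-2c\varphi-1}$, and let $T$ be the support of $\mu$. Then $v\le v_T\le v+\varepsilon$, which forces $v_T=v$.

A linear program whose individual constraints have bounded length can be solved exactly in oracle-polynomial time from an exact separation oracle [8, Theorem 6.4.9]. Separation in (4.2) amounts to maximizing $\sum_xq_xL(x,y)$ over $Y_I$ for a rational probability vector $q$. If $q$ has length $\ell$, distinct values of this sum differ by at least $2^{-2(\ell+|T|\varphi)}$. Theorem 1 with a finer accuracy returns a lottery whose best atom is an exact maximizer.

Solving (4.2) thus gives an optimal strategy of the first player. The second player is treated in the same way. □

**Example 4:** *Dependence on the number of integer variables*

Let $X=Y=[0,1]^d$ with all variables integer, and let

$$L(x,y)=\prod_{i=1}^d\bigl(x_iy_i+(1-x_i)(1-y_i)\bigr)+d\sum_ix_i(x_i-1)-d\sum_iy_i(y_i-1).$$

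The Hessians of the product in $x$ and in $y$ have norm at most $d-1$, so $L$ is convex-concave. At integer points it is the identity matrix of order $2^d$, whose value is $2^{-d}$. A lottery $\mu$ with $k$ atoms concedes at least $1/k$. Hence (1.1) with $\varepsilon=2^{-d}$ requires $k\ge2^{d-1}$, although $\sigma$ is polynomial in $d$. An exponential factor in Theorem 2 is therefore unavoidable.

## 5. An application to linear programming

Suppose that one player controls the right-hand side of a linear program and the other controls its costs:

$$L(x,y)=\min\{(c+Ey)^Tz:\ Az=b+Fx,\ z\ge0\}. \tag{5.1}$$

Let the data be rational, let $A$ have full row rank, and let the minimum be finite on $X\times Y$. For instance, $x$ may describe capacities installed in integer units, $y$ may describe integer resources used to raise costs, and $z$ is the operating decision. Since $z$ is chosen after both lotteries have been drawn, it cannot be included in $x$ to make the game bilinear.

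The function (5.1) is convex in $x$ and concave in $y$. Every basis of $A$ is primal and dual feasible on a closed polyhedral set of pairs $(x,y)$, and these finitely many sets cover $X\times Y$. On each of them $L$ is biaffine, with coefficients of polynomial length. Hence $L$ is continuous and has a bound $V$ of polynomial length, and its values at integer points are rationals of polynomial length. It can be evaluated exactly by linear programming.

Theorems 2 and 3 therefore apply with no oracle left. Given one feasible point for each player, the game (5.1) can be solved with accuracy $\varepsilon$ in time $f(d,d')$ times a polynomial in the input length and $\log(1/\varepsilon)$. If all coordinates of $x$ and $y$ are integer, it can be solved exactly. In both statements the numbers of rows and columns of $A$ are unrestricted.

## References

[1] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences* 74 (2008) 97-114.

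[2] M. Carvalho, A. Lodi and J.P. Pedroso, "Computing equilibria for integer programming games," *European Journal of Operational Research* 303 (2022) 1057-1070.

[3] D. Dadush, C. Peikert and S. Vempala, "Enumerative lattice algorithms in any norm via M-ellipsoid coverings," in: *Proceedings of FOCS* (2011) pp. 580-589.

[4] J.-P. Doignon, "Convexity in cristallographical lattices," *Journal of Geometry* 3 (1973) 71-85.

[5] F. Eisenbrand, "Fast integer programming in fixed dimension," in: *Proceedings of ESA* (2003) pp. 196-207.

[6] A.A. Farzin, Y.-M. Pun, P. Braun, T. Summers and I. Shames, "Solving the offline and online min-max problem of non-smooth submodular-concave functions: a zeroth-order approach," arXiv:2601.21243, 2026.

[7] I.L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the AMS* 3 (1952) 170-174.

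[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[9] E. Hazan and T. Koren, "The computational power of optimization in online learning," in: *Proceedings of STOC* (2016) pp. 128-141.

[10] M. Kallio and A. Ruszczyński, "Perturbation methods for saddle point computation," Working Paper WP-94-38, IIASA, Laxenburg, 1994.

[11] M. Köppe, C.T. Ryan and M. Queyranne, "Rational generating functions and integer programming games," *Operations Research* 59 (2011) 1445-1460.

[12] G. Koshevoy and K. Mosler, "Lift zonoids, random convex hulls and the variability of random vectors," *Bernoulli* 4 (1998) 377-399.

[13] A.K. Lenstra, H.W. Lenstra, Jr. and L. Lovász, "Factoring polynomials with rational coefficients," *Mathematische Annalen* 261 (1982) 515-534.

[14] H.W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Mathematics of Operations Research* 8 (1983) 538-548.

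[15] A.S. Suggala and P. Netrapalli, "Online non-convex learning: following the perturbed leader is optimal," in: *Proceedings of ALT* (2020) pp. 845-861.
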